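\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[mathscr]{eucal}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\B}[1]{\mathscr{B}({#1})}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\TFA}{\bar T_{\mathrm{FA}}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}
\title{Quickest Change-point Detection Through A Finite Quantum Register: A Sharp Log-Log Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A detector that measures many copies jointly can report a change from a quantum state $\rho$ to a state $\sigma$ with delay about $\log\TFA/D$, where $D=D(\sigma\|\rho)$ and $\TFA$ is the mean time to a false alarm. We ask how this delay grows if each copy must first be converted, by a fixed instrument, into a $d$-level quantum register and a classical record of any finite size. For known states with $0<D<\infty$ and every $d\ge2$, we show that the optimal asymptotic delay is multiplied by at most $\ell/(d-1)+C$, where $\ell=\log\log(e^e+1/D)$ and $C$ is universal. The coefficient of $\ell$ is optimal as $D\to0$, even among Gaussian states with an unrestricted number of modes. For $n$-mode Gaussian states, and also for states on $\BC^n$, the worst-case factor has exact order $1+\min\{n,\ell\}/d$. Hence $\log_2n+O(1)$ qubits per copy suffice, and in the worst case are needed, to retain a fixed universal fraction of the relative entropy of an $n$-mode Gaussian pair, whatever its energy.
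\end{abstract}

\section{Introduction}
Quickest change-point detection is the task of raising an alarm soon after the law of a data stream changes, while keeping false alarms rare. Classically it is solved by Page's CUSUM rule, whose delay is inversely proportional to the Kullback--Leibler divergence between the two laws \cite{Page,Lorden}.

For a stream of finite-dimensional quantum states, Fanizza, Hirche, and Calsamiglia proved that the quantum relative entropy $D(\sigma\|\rho)$ plays the same role \cite{FHC}. Their QUSUM algorithm applies Hayashi's measurement \cite{Hayashi} to long blocks of copies; see \cite{Groot} for an unknown post-change state. Copies have to be stored because, for faithful noncommuting states, every measurement of a single copy loses relative entropy \cite{BFT}.

John, Gagatsos, and Bash carried QUSUM over to continuous-variable (CV) systems \cite{JGB}. Their method is to pass every copy through one fixed channel with a finite-dimensional output and to measure the outputs jointly. They show that such channels approach the full relative entropy \cite[Lemma 2]{JGB}, and they single out the resulting class of detectors in \cite[Section VI]{JGB}. The class describes a receiver that loads each optical pulse into a few memory qubits. Their argument rests on the injectivity of $\B{\CH}$ and gives no bound on the output dimension. \emph{How large must the quantum register be, and how much delay does a smaller one cost?} As in \cite{BRW}, we count only the quantum dimension and treat classical storage as free.

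The closest results we know concern classical quantizers. Bhatt, Nazer, Ordentlich, and Polyanskiy \cite{BNOP} and Pensia, Jog, and Loh \cite{PJL} proved reverse data processing inequalities for the mutual information with a bit and for Hellinger-type divergences, respectively. If such a quantity has a small value $\delta$, then order $\log(1/\delta)$ output levels retain a constant fraction of it, and that many can be needed. On the quantum side, Wolff, Christandl, Durhuus, Hirche, and Winter \cite{Wolff} and Song and Zong \cite{SZ} showed that mutual information, even with a classical bit, cannot always be preserved to small additive error by an output whose dimension is independent of the input. This leaves open what \emph{fraction} of the information a small register can always keep. For very weak light, which rarely contains two photons, a number of qubits logarithmic in the number of modes is known to suffice \cite{Khab}.

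This paper proves a reverse data processing inequality for the quantum relative entropy that holds in every dimension and has the optimal leading constant. The loss is doubly logarithmic in $1/D(\sigma\|\rho)$ as soon as the register holds one qubit. For Gaussian states, the number of modes takes the place of the Hilbert-space dimension, with no assumption on brightness, temperature, or squeezing. To our knowledge these results are new in finite dimensions as well.

Section \ref{sec:problem} sets up the problem and Section \ref{sec:results} states the results. Section \ref{sec:alg} describes the compression algorithm. Sections \ref{sec:ach} and \ref{sec:opt} prove achievability and optimality, and Section \ref{sec:concl} concludes. The Appendix contains the integral formulas that we quote and two technical lemmas.

\section{Change-Point Detection Problem With A Finite Register}\label{sec:problem}
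Let $\rho$ and $\sigma$ be known density operators on a separable Hilbert space $\CH$, with
\[
0<\delta:=D(\sigma\|\rho)<\infty .
\]
Logarithms are natural, and we write $\rho(a)=\tr\rho a$. A source emits $\nu$ copies of $\rho$ followed by copies of $\sigma$, where $\nu$ is unknown. A detector with alarm time $T$ has mean false alarm time $\TFA=\mathbb E_\infty[T]$. Its delay $\bar\tau^\star$ is the supremum of $\mathbb E_\nu[T-\nu\mid T>\nu,\ \text{outcomes up to time }\nu]$ over $\nu$ and over those outcomes, as in \cite{FHC,JGB}.

A \emph{$d$-level front end} is a unital completely positive (CP) map
\[
\alpha:\bigoplus_{x\in\mathcal X}M_{d_x}(\BC)\to\B{\CH},\qquad \mathcal X\text{ finite},\quad d_x\le d .
\]
It is the dual of an instrument that outputs a record $x$ and a quantum system of dimension at most $d$. The same front end acts on every copy, and arbitrary joint processing of the outputs is allowed. Define
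\[
D_d=D_d(\sigma\|\rho):=\sup_\alpha D(\sigma\circ\alpha\|\rho\circ\alpha).
\]
Thus $D_1$ is the measured relative entropy, and $D_d\uparrow\delta$ as $d\to\infty$ \cite{Lindblad}, \cite[Lemma 2]{JGB}. Applying a channel to both states cannot increase $D_d$. In particular, unitaries, unused dimensions, and extra vacuum modes leave it unchanged.

The outputs are finite-dimensional. By \cite[Theorems 1 and 2]{FHC}, the optimal delay behind a front end that distinguishes the states is $(1+o(1))\log\TFA/D(\sigma\circ\alpha\|\rho\circ\alpha)$. Optimizing the front end gives
\begin{equation}\label{eq:delay}
\inf_\alpha\lim_{\TFA\to\infty}\frac{\bar\tau^\star}{\log\TFA}=\frac1{D_d}.
\end{equation}
So $\delta/D_d$ is the factor by which a $d$-level register lengthens the benchmark delay $\log\TFA/\delta$. (Restricting the detectors can only lengthen the optimal delay. The proof of \cite[Theorem 2]{JGB} writes this comparison in the opposite direction, and we do not use that theorem.)

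\section{Results}\label{sec:results}
Put $\ell(\delta):=\log\log(e^e+1/\delta)\ge1$.

\begin{thm}[\textbf{Achievability}]\label{thm:ach}
There is a universal constant $C$ such that the following hold whenever $0<\delta=D(\sigma\|\rho)<\infty$ and $d\ge2$.
\begin{enumerate}
\item[(a)] In any dimension,
\[
\frac{\delta}{D_d}\le\frac{\ell(\delta)}{d-1}+C .
\]
\item[(b)] If $\dim\CH=n$, or if $\rho$ and $\sigma$ are Gaussian states of $n$ bosonic modes, then
\[
\frac{\delta}{D_d}\le C\Big(1+\frac n{d-1}\Big).
\]
\end{enumerate}
\end{thm}

The proof is in Section \ref{sec:ach}. The proof of (a) applies unchanged to Araki's relative entropy of normal states on any von Neumann algebra, injective or not.

The register cannot be dispensed with, even for a qubit source. Let $\rho=\mathrm{diag}(1-p,p)$ and $\sigma=\rho+t(|0\rangle\langle1|+|1\rangle\langle0|)$. Then $\delta\sim t^2(1-2p)^{-1}\log\frac{1-p}p$ as $t\to0$. By the quantum Fisher information bound \cite{BC}, every measurement yields a $\chi^2$-divergence of at most $4t^2$, so $D_1\le4t^2$. Hence $\delta/D_1$ is unbounded for $n=2$.

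Our main tool acts on a decomposition of the relative entropy into scales. For $s>0$ and $a\in\B{\CH}$, set
\begin{equation}\label{eq:F}
X:=\sigma-\rho,\qquad N_s(a):=\sigma(a^*a)+s\rho(aa^*),\qquad F(s):=\sup_a\frac{|X(a)|^2}{N_s(a)},
\end{equation}
with $0/0=0$. The function $F$ is positive, finite, and nonincreasing, and $sF(s)$ is nondecreasing. Kosaki's variational formula (Appendix \ref{app:int}) can be written as
\begin{equation}\label{eq:kosaki}
D(\sigma\|\rho)=\CI[F],\qquad\text{where}\quad\CI[G]:=\int_0^\infty\frac{s\,G(s)}{(1+s)^2}\,ds .
\end{equation}
Let $F_\alpha$ denote the function \eqref{eq:F} for the output pair $(\sigma\circ\alpha,\rho\circ\alpha)$.

\begin{lem}\label{lem:comp}
For any $s_1,\dots,s_k>0$ and $0<\eta\le\frac12$, there is a $(k+1)$-level front end $\alpha$ such that
\[
F_\alpha(\eta^24^{-i}s_i)\ge\frac{F(s_i)}{1+5\eta},\qquad i=1,\dots,k .
\]
\end{lem}

Each additional level therefore preserves $F$ at one more scale. In the variable $y=\log s$, the relative entropy is essentially the area under the decreasing curve $F(e^y)$, and $d$ levels retain an inscribed staircase with $d-1$ steps. A measurement takes care of $y\gg\log(1/\delta)$. The remaining range of $y$ has logarithmic length about $\ell(\delta)$, which is the origin of the double logarithm. Our second theorem shows that no other front end does better in the worst case.

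\begin{thm}[\textbf{Optimality}]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ and all sufficiently small $\delta>0$, there is a pair with $D(\sigma\|\rho)=\delta$ and
\[
\frac{\delta}{D_d}\ge(1-\epsilon)\frac{\ell(\delta)}{d-1}\qquad\text{for all }d\ge2 .
\]
The pair can be chosen finite-dimensional with $\rho/2\le\sigma\le2\rho$. Alternatively, it can be chosen Gaussian. The dimension, or the number of modes, depends on $\epsilon$ and $\delta$.
\item[(b)] There is a universal $c>0$ such that, for all $n\ge2$ and $\delta>0$, some pair on $\BC^n$ and some $n$-mode Gaussian pair satisfy $D(\sigma\|\rho)=\delta$ and
\[
\frac{\delta}{D_d}\ge c\,\frac{\min\{n,\ell(\delta)\}}{d-1}\qquad\text{for all }d\ge2 .
\]
\end{enumerate}
\end{thm}

The proof is in Section \ref{sec:opt}. Together, the two theorems determine the worst-case delay factor in \eqref{eq:delay}. For fixed $d\ge2$,
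\[
\sup_{D(\sigma\|\rho)=\delta}\frac{\delta}{D_d}=(1+o(1))\frac{\log\log(1/\delta)}{d-1}\qquad\text{as }\delta\to0 .
\]
Over pairs on $\BC^n$, or over $n$-mode Gaussian pairs, the supremum is within universal constant factors of $1+\min\{n,\ell(\delta)\}/d$, for all $n,d\ge2$ and $\delta>0$.

\section{The Compression Algorithm}\label{sec:alg}
Algorithm \ref{alg:front} builds the front end from near-optimizers $a_i$ in \eqref{eq:F}. The operators $a_ia_i^*$ need not commute, so we dominate them all by multiples of one observable $Q$ and record only the value of $Q$. This costs a multiplicative factor in $s$, which is only a small shift in $\log s$. The attenuation by $\eta$ resembles the filtering used in postselected metrology \cite{Post}.

\begin{algorithm}
\caption{QUSUM behind a $(k+1)$-level front end}\label{alg:front}
\begin{algorithmic}[1]
\Require States $\rho,\sigma$, scales $s_1,\dots,s_k$, and $\eta\in(0,\frac12]$
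\State Choose $a_i$ with $X(a_i)=N_{s_i}(a_i)=:f_i\ge\frac{1+4\eta}{1+5\eta}F(s_i)$
\State $Q_0\gets\sum_{i=1}^k2^{-i}s_i\,a_ia_i^*/f_i$ and $Q\gets\lfloor Q_0\rfloor+1$
\State $v_0\gets\sqrt{1-\eta}\,I$ and $v_i\gets\theta_iQ^{-1/2}a_i$, where $\theta_i=(\eta4^{-i}s_i/f_i)^{1/2}$
\For{each incoming copy}
\State Apply the Kraus operator $v:\psi\mapsto\sum_{i=0}^k|i\rangle\otimes v_i\psi$; on failure, record $\emptyset$
\State On success, measure $Q$ on the second factor, record the result, and discard that factor
\State Pass the register and the record to QUSUM
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Lemma \ref{lem:comp}]
Step 1 is possible because a near-optimizer $a$ may be multiplied by $\overline{X(a)}/N_{s_i}(a)$. The operator $Q$ has finite spectrum, and $Q\ge I$ and $Q\ge Q_0$. Since $s_i\rho(a_ia_i^*)\le f_i$, we have $\rho(Q)\le2$.

From $a_ia_i^*\le2^if_iQ/s_i$ we get $\|v_i\|^2\le\eta2^{-i}$ for $i\ge1$. Hence $v^*v\le I$, and
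\[
\alpha(b\oplus b_\emptyset):=v^*bv+b_\emptyset(I-v^*v),\qquad b\in M_{k+1}(\BC)\otimes C^*(Q),\quad b_\emptyset\in\BC,
\]
is a $(k+1)$-level front end. For $b_i:=|0\rangle\langle i|\otimes Q^{1/2}/(\theta_i\sqrt{1-\eta})$, direct multiplication gives
\[
\alpha(b_i)=a_i,\qquad\alpha(b_i^*b_i)=\frac{a_i^*a_i}{1-\eta},\qquad\alpha(b_ib_i^*)=\frac Q{\theta_i^2}.
\]
Use $b_i$ in the definition of $F_\alpha$ at $s=\eta^24^{-i}s_i=\eta f_i\theta_i^2$. The numerator is $f_i^2$. The denominator is at most $f_i/(1-\eta)+2\eta f_i\le(1+4\eta)f_i$.
\end{IEEEproof}

\section{Proof of Achievability (Theorem \ref{thm:ach})}\label{sec:ach}
Write $\phi(y):=F(e^y)$. Since $sF(s)$ is nondecreasing, $\CI[F]\ge sF(s)/(1+s)$ for every $s$. Apply this to $F$ at $s=1$. Apply it also to $F_\alpha$ at $s=1/16$, with $\alpha$ from Lemma \ref{lem:comp} for $k=s_1=1$ and $\eta=\frac12$. We obtain
\begin{equation}\label{eq:F1}
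F(1)\le2\delta,\qquad F(1)\le60D_2 .
\end{equation}

\begin{lem}\label{lem:stair}
Let $y_0=0$, $y_1\ge36$, and $y_{i+1}\ge ey_i$ for $1\le i<k$. Then
\[
\sum_{i=1}^k(y_i-y_{i-1})\phi(y_i)\le\big(1+8/\sqrt{y_1}\big)D_{k+1}.
\]
\end{lem}
\begin{IEEEproof}
Apply Lemma \ref{lem:comp} with $s_i=e^{y_i}$ and $\eta=1/y_1$, and put $s_i'=\eta^24^{-i}s_i$. Since $i-1\le\log(y_i/y_1)$,
\[
\log s_i'-1\ge y_i-2\log y_i-\log4-1\ge y_i-3\sqrt{y_i}\ge\big(1-3/\sqrt{y_1}\big)y_i .
\]
Let $g_i=\phi(y_i)-\phi(y_{i+1})\ge0$ for $i<k$, and let $g_k=\phi(y_k)$. If $j$ is the least index with $s\le s_j'$, then $(1+5\eta)F_\alpha(s)\ge\phi(y_j)=\sum_{i\ge j}g_i$. Thus $(1+5\eta)F_\alpha(s)\ge\sum_ig_i\mathbf 1[s\le s_i']$ for all $s$. As $\int_0^{s'}s(1+s)^{-2}ds\ge\log s'-1$, formula \eqref{eq:kosaki} gives
\[
(1+5/y_1)D_{k+1}\ge\big(1-3/\sqrt{y_1}\big)\sum_ig_iy_i .
\]
Sum by parts, and note that $(1+5/y)/(1-3/\sqrt y)\le1+8/\sqrt y$ for $y\ge36$.
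\end{IEEEproof}

We now space the steps geometrically, as is done for classical thresholds in \cite{BNOP,PJL}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}(a)]
Let $k=d-1$, $\ell=\ell(\delta)$, $w=\max\{1,\ell/k\}$, and $Y=36e^\ell$. For $t\in[0,w]$, Lemma \ref{lem:stair} with $y_i=36e^{t+(i-1)w}$ gives
\[
(1-e^{-w})\sum_{i=1}^ky_i\phi(y_i)\le\big(1+\tfrac43e^{-t/2}\big)D_d .
\]
Integrating the sum over $t\in[0,w]$ gives the integral of $\phi$ over $[36,36e^{kw}]$, an interval that contains $[36,Y]$. Therefore
\begin{equation}\label{eq:mid}
\int_{36}^Y\phi(y)\,dy\le\frac{w+8/3}{1-e^{-w}}\,D_d\le(w+6)D_d .
\end{equation}
Lemma \ref{lem:meas}(i) in the Appendix bounds the remaining scales:
\begin{equation}\label{eq:high}
\int_Y^\infty\phi(y)\,dy\le9D_1+125(e^e+1/\delta)^{-9}\le9D_1+\frac\delta{2\ell}.
\end{equation}
The two monotonicity properties of $F$ give $\delta=\CI[F]\le37F(1)+\int_{36}^\infty\phi$. By \eqref{eq:F1}--\eqref{eq:high},
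\[
\Big(1-\frac1{2\ell}\Big)\delta\le\Big(\frac\ell k+C_0\Big)D_d
\]
with a universal $C_0$. Since $(1-\frac1{2\ell})^{-1}\le1+1/\ell$, we conclude that $\delta\le(\ell/k+1+2C_0)D_d$.
\end{IEEEproof}

For part (b) we show that only $O(n)$ steps matter.

\begin{lem}\label{lem:few}
Let $R$ be a set of $M$ positive numbers. Let $G(s)=\sum_rw_r/(r+s)$, where $w_r\ge0$ and each $r$ is either $0$ or a ratio of two elements of $R$. If $G\le F$ on $[1,\infty)$, then for $d\ge2$,
\[
\CI[G]\le C_1\Big(1+\frac M{d-1}\Big)D_d
\]
with a universal $C_1$.
\end{lem}
\begin{IEEEproof}
Put $I_r=\CI[(r+\cdot)^{-1}]$. Then $I_r\le1$ for all $r\ge0$. For $r\ge1$, \eqref{eq:logmean} and \eqref{eq:sym} give $I_r\le(1+\log r)/r$. So $I_r\le74/(r+1)$ when $r<e^{36}$. These terms contribute at most $74F(1)$ to $\CI[G]$, which is controlled by \eqref{eq:F1}.

Let $t_j=36e^j$. Every other $r$ satisfies $t_j\le\log r<t_{j+1}$ for some $j\ge0$, and then $I_r\le6t_j/(r+e^{t_j})$. If $J$ is the set of indices $j$ that occur, these terms contribute at most $6\sum_{j\in J}t_j\phi(t_j)$. Split $J$ into groups of at most $d-1$ indices. By Lemma \ref{lem:stair}, the sum of $t_j\phi(t_j)$ over one group is at most $\frac73(1-e^{-1})^{-1}D_d\le4D_d$.

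It remains to show that $|J|\le3M$. Let $n_j$ be the least number of intervals of length $t_j$ that cover $\log R$. It is nonincreasing in $j$ and lies between $1$ and $M$. If $j\in J$, two points of $\log R$ are at a distance in $[t_j,t_{j+1})$. They lie in different intervals of an optimal cover at level $j-1$, and those two intervals fit inside one of length $t_{j+1}+2t_{j-1}\le t_{j+2}$. Hence $n_{j+2}\le n_{j-1}-1$. Each residue class modulo $3$ thus contains fewer than $M$ elements of $J$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}(b)]
Suppose that $\dim\CH=n$. Since $\delta<\infty$, we may restrict to the support of $\rho$. Write $\rho=\sum_i\rho_i|\xi_i\rangle\langle\xi_i|$ and $\sigma=\sum_j\sigma_j|\psi_j\rangle\langle\psi_j|$ in orthonormal bases. Then $N_s(a)=\sum_{i,j}(\sigma_j+s\rho_i)|\langle\xi_i|a|\psi_j\rangle|^2$, so
\begin{equation}\label{eq:Ffin}
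F(s)=\sum_{i,j}\frac{|\langle\xi_i|X|\psi_j\rangle|^2}{\sigma_j+s\rho_i}.
\end{equation}
Apply Lemma \ref{lem:few} with $G=F$, taking for $R$ the at most $2n$ positive eigenvalues of the two states.

Now let the states be Gaussian, and let $\delta_1$ be the constant of Lemma \ref{lem:gauss} in the Appendix. If $\delta>\delta_1$, part (a) suffices. Otherwise that lemma provides a state $\tau$ and a function $G$ such that $G/8$ satisfies the hypotheses of Lemma \ref{lem:few} with $M\le2n+1$. Together with Lemma \ref{lem:meas}(ii), it gives
\[
\delta\le4D_1+4D(\sigma\|\tau)+34D(\rho\|\tau)\le4D_1+190\,\CI[G].
\]
Lemma \ref{lem:few} completes the proof.
\end{IEEEproof}

\section{Proof of Optimality (Theorem \ref{thm:opt})}\label{sec:opt}
In our example, one rarely occupied level becomes coherent with $L$ other levels whose populations lie on different scales. The couplings are chosen so that $\phi(y)$ behaves like a multiple of $1/y$, the profile that is also hardest for classical quantizers \cite{BNOP,PJL}. The main task is to bound an arbitrary Kraus operator of rank at most $d$.

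Fix $\kappa\in(0,\frac12]$ and put $\theta=1/(1-\kappa)$. Let $L\ge4$ and $y_j=L\theta^j$ for $1\le j\le L$. On $\BC^{L+1}$, with basis $e_0,\dots,e_L$, define
\[
\rho=q\,\mathrm{diag}(1,e^{y_1},\dots,e^{y_L}),\qquad z=\sum_{j=1}^L\sqrt{\kappa/y_j}\,e_j,\qquad Z=|e_0\rangle\langle z|\rho^{1/2},\qquad\sigma=\rho+\sqrt u\,(Z+Z^*).
\]
Here $q$ normalizes $\rho$, and $0<u\le q$. Summing a geometric series gives
\begin{equation}\label{eq:ztail}
\sum_{i\ge j}z_i^2\le1/y_j,\qquad\|z\|^2\le1/L .
\end{equation}
Since $\|\rho^{-1/2}X\rho^{-1/2}\|=\sqrt{u/q}\,\|z\|$, we have
\begin{equation}\label{eq:close}
(1-L^{-1/2})\rho\le\sigma\le(1+L^{-1/2})\rho .
\end{equation}
In particular, $\sigma$ is a state and $\rho/2\le\sigma\le2\rho$.

\begin{lem}\label{lem:star}
As $L\to\infty$ with $\kappa$ fixed, uniformly in $0<u\le q$ and $d\ge2$,
\[
D(\sigma\|\rho)\ge(1-o(1))\,u\kappa L,\qquad D_d(\sigma\|\rho)\le(\theta+o(1))\,u(d-1).
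\]
\end{lem}
\begin{IEEEproof}
We use the logarithmic mean $\Lambda$ and the norm $\|\cdot\|_\omega$ from Appendix \ref{app:int}. We have $\|X\|_\rho^2=2u\sum_jz_j^2y_j/(1-e^{-y_j})\ge2u\kappa L$. The first bound follows from \eqref{eq:close} and \eqref{eq:quad}.

For the second, write a front end in terms of finitely many nonzero Kraus operators $K$. Each has rank at most $d$, and $\sum_KK^*K=I$. Recording which $K$ occurred can only increase the output relative entropy. The output states inherit \eqref{eq:close}, so by \eqref{eq:quad} their relative entropy is at most
\begin{equation}\label{eq:sumK}
\frac u{1-L^{-1/2}}\sum_KH(K),\qquad H(K):=\tfrac12\|K(Z+Z^*)K^*\|^2_{K\rho K^*}.
\end{equation}

Fix $K$. Take a singular value decomposition $K\rho^{1/2}=\sum_{a=1}^r\sqrt{\lambda_a}\,|\xi_a\rangle\langle\psi_a|$, with $\lambda_1\ge\dots\ge\lambda_r>0$ and $r\le d$. Set
\[
\mu_a=|\langle\xi_a,Ke_0\rangle|^2=\frac{\lambda_a}q|\langle\psi_a,e_0\rangle|^2,\qquad\zeta_b=|\langle\psi_b,z\rangle|,\qquad\mu=\sum_a\mu_a=\|Ke_0\|^2,\qquad\beta=\frac{\tr K^*K}{L+1}.
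\]
Both $\mu$ and $\beta$ sum to $1$ over $K$, and $\sum_b\zeta_b^2\le1/L$. Since $|\langle\xi_a|KZK^*|\xi_b\rangle|=\sqrt{\mu_a\lambda_b}\,\zeta_b$, \eqref{eq:logmean} and the Cauchy--Schwarz inequality give
\[
H(K)\le\sum_{a,b}\frac{\mu_a\lambda_b\zeta_b^2+\sqrt{\mu_a\mu_b\lambda_a\lambda_b}\,\zeta_a\zeta_b}{\Lambda(\lambda_a,\lambda_b)}\le\frac{2\mu}L+\sum_{b<r}\zeta_b^2\sum_a\mu_a\log^+\frac{\lambda_b}{\lambda_a}.
\]
The index $b=r$ is absent from the last sum because $\lambda_r$ is the smallest eigenvalue.

Let $h_b=\log^+(\lambda_b/(q\beta))$. Then $\log^+(\lambda_b/\lambda_a)\le h_b+q\beta/\lambda_a$, and $\sum_a\mu_aq/\lambda_a\le1$. Thus
\begin{equation}\label{eq:HK}
H(K)\le\frac{2\mu+\beta}L+\mu\sum_{b<r}h_b\zeta_b^2 .
\end{equation}

We claim that $h_b\zeta_b^2\le\theta+o(1)$, uniformly in $K$ and $b$. Assume $h=h_b>0$. From $\lambda_b|\langle\psi_b,e_j\rangle|^2\le\|K\rho^{1/2}e_j\|^2\le qe^{y_j}(L+1)\beta$ we get
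\[
|\langle\psi_b,e_j\rangle|^2\le(L+1)e^{y_j-h}.
\]
By \eqref{eq:ztail}, the coordinates with $y_j>h/\theta$ contribute at most $\sqrt{\theta/h}$ to $\zeta_b$. Coordinates with $y_j\le h/\theta$ exist only if $h\ge L$, and they contribute at most $\|z\|\,(L(L+1)e^{-\kappa h})^{1/2}$. Hence
\[
\sqrt h\,\zeta_b\le\sqrt\theta+\sqrt{L+1}\,\sup_{t\ge L}\sqrt t\,e^{-\kappa t/2}=\sqrt\theta+o(1),
\]
as claimed. Summing \eqref{eq:HK} over $K$ gives $\sum_KH(K)\le3/L+(d-1)(\theta+o(1))$. Insert this in \eqref{eq:sumK}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:opt}]
We first show that, for large $L$ and every $0<\delta\le e^{-5y_L}$, there are a pair on $\BC^{L+1}$ and an $(L+1)$-mode Gaussian pair, each with relative entropy $\delta$ and with
\begin{equation}\label{eq:ratio}
\frac\delta{D_d}\ge(1-o(1))\frac{\kappa(1-\kappa)L}{d-1}\qquad\text{for all }d\ge2 .
\end{equation}

\emph{Finite dimensions.} The relative entropy is continuous in $u$ and vanishes at $u=0$. At $u=q$ it is at least $q$ for large $L$, and $q\ge e^{-y_L}/(L+1)\ge e^{-2y_L}$. So the value $\delta$ is attained, and Lemma \ref{lem:star} gives \eqref{eq:ratio}.

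\emph{Gaussian states.} We place the pair with $u=q$ in the one-photon sector of weak thermal light, a reduction familiar from imaging \cite{TNL}. For $0<t\le q/L$, define a state on the bosonic Fock space over $\BC^{L+1}$ by
\[
\hat\rho=\bigoplus_{k\ge0}\hat\rho_k,\qquad\hat\rho_k=c_\rho\,t^k\rho^{\otimes k}\big|_{\mathrm{Sym}^k},\qquad c_\rho=\det(I-t\rho),
\]
and define $\hat\sigma$ likewise. Each is a product of thermal states in a suitable mode basis, hence Gaussian. Both $1/c_\rho$ and $1/c_\sigma$ lie in $[1+t,1/(1-t)]$, so $|\log(c_\sigma/c_\rho)|\le2t^2$. The chain rule over photon numbers gives
\[
D(\hat\sigma\|\hat\rho)\ge(1-t)\,t\,D(\sigma\|\rho).
\]
By joint convexity, homogeneity, and lower semicontinuity, any $d$-level front end satisfies
\[
D(\hat\sigma\circ\alpha\|\hat\rho\circ\alpha)\le\sum_kD(\hat\sigma_k\circ\alpha\|\hat\rho_k\circ\alpha),
\]
where $D(A\|B)=\tr A(\log A-\log B)$ for unnormalized arguments. The terms $k=0,1$ total at most $tD_d(\sigma\|\rho)+2t^2$. For $k\ge2$ we have $\hat\sigma_k\le2^{k+1}\hat\rho_k$ and $\tr\hat\sigma_k\le t^k$, so the $k$th term is at most $(k+1)t^k\log2$. Therefore
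\[
D_d(\hat\sigma\|\hat\rho)\le tD_d(\sigma\|\rho)+O(t^2)
\]
with a universal implied constant. As $t\le u/L$, Lemma \ref{lem:star} gives \eqref{eq:ratio} for this pair.

Finally, $D(\hat\sigma\|\hat\rho)$ is continuous in $t$, both states being faithful and Gaussian. It tends to $0$ with $t$, by the last display with $d\to\infty$. At $t=q/L$ it is at least $q^2/L\ge e^{-5y_L}$ for large $L$. So the value $\delta$ is again attained.

\emph{Choice of $L$.} Let $L_\delta$ be the largest integer $L$ with $5L\theta^L\le\log(1/\delta)$. Then $L_\delta\sim\ell(\delta)/\log\theta$ as $\delta\to0$. Since $\kappa(1-\kappa)/\log\theta\to1$ as $\kappa\to0$, part (a) follows from \eqref{eq:ratio} with $\kappa$ small and $L=L_\delta$.

For (b), take $\kappa=\frac12$. If $\min\{n,\ell(\delta)\}$ exceeds a suitable universal constant, use $L=\min\{n-1,L_\delta\}$ and pad with unused dimensions or vacuum modes. Otherwise any pair with relative entropy $\delta$ will do for small $c$, because $D_d\le\delta$.
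\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
Loading each copy into a $d$-level register with a free classical record, for fixed $d\ge2$, multiplies the asymptotic detection delay in the worst case by $(1+o(1))\log\log(1/\delta)/(d-1)$ as $\delta\to0$. For CV systems the result separates Gaussian from general light. On a single mode, one qubit retains a universal fraction of the relative entropy of every Gaussian pair with $\delta<\infty$, whereas no register of fixed size does so for all pairs. On many modes, weak thermal light already has the worst possible order of loss.

The constant $C$ that our proof yields is large, and we have not optimized it. Its best value, and in particular the worst-case loss as $d\to\infty$, remains open. Our front end also depends on both states. It would be useful to know how large a register is needed when only $\rho$ is known.

\appendix[Scales of the Quantum Relative Entropy]
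\subsection{Known Integral Formulas and Notation}\label{app:int}
Kosaki's formula \cite{Kosaki}, with the variable of integration inverted, states that for normal states on a von Neumann algebra,
\[
D(\sigma\|\rho)=\sup_{m\in\mathbb N}\,\sup_x\Big\{\log m-\int_0^m\big[\sigma\big((1-x_s)^*(1-x_s)\big)+s\rho(x_sx_s^*)\big]\frac{ds}s\Big\}.
\]
Here $s\mapsto x_s$ runs over step functions with finitely many values in the algebra. Substituting $x=(1+sa)/(1+s)$ turns the bracket into
\[
\frac s{1+s}-\frac{s^2}{(1+s)^2}\big(2\,\mathrm{Re}\,X(a)-N_s(a)\big),
\]
and $\sup_a(2\,\mathrm{Re}\,X(a)-N_s(a))=F(s)$. The bracket is nonnegative, so $F$ is finite. Step functions approximate the pointwise infimum: take $x_s=1$ near $s=0$ and use a fine geometric grid elsewhere. Hence
\[
D(\sigma\|\rho)=\sup_m\Big\{\int_0^m\frac{sF(s)}{(1+s)^2}\,ds-\log(1+1/m)\Big\},
\]
which is \eqref{eq:kosaki}. For matrices this form appears in \cite{LR}.

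The logarithmic mean $\Lambda(a,b)=(a-b)/\log(a/b)$, with $\Lambda(a,a)=a$, satisfies
\begin{equation}\label{eq:logmean}
\Lambda(a,b)\ge\sqrt{ab},\qquad\frac b{\Lambda(a,b)}\le1+\log^+\frac ba .
\end{equation}
Substituting $s\to1/s$ in the second term below shows that
\begin{equation}\label{eq:sym}
\CI\Big[\frac1{a+sb}+\frac1{b+sa}\Big]=\int_0^\infty\frac{ds}{(1+s)(a+sb)}=\frac1{\Lambda(a,b)}.
\end{equation}
For a positive matrix $\omega$ with nonzero eigenvalues $\lambda_a$, and a Hermitian $Y$ on its support, let $\|Y\|_\omega^2=\sum_{a,b}|Y_{ab}|^2/\Lambda(\lambda_a,\lambda_b)$ in an eigenbasis of $\omega$. If two states satisfy $(1-t)\omega\le\omega'\le(1+t)\omega$ with $t<1$, then
\begin{equation}\label{eq:quad}
\frac{\|\omega'-\omega\|_\omega^2}{2(1+t)}\le D(\omega'\|\omega)\le\frac{\|\omega'-\omega\|_\omega^2}{2(1-t)}.
\end{equation}
Indeed, $N_s(a)$ is within factors $1\pm t$ of $\omega(a^*a)+s\omega(aa^*)$. Compute the corresponding supremum as in \eqref{eq:Ffin}, and apply \eqref{eq:kosaki} and \eqref{eq:sym}.

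We also use Frenkel's formula \cite{Frenkel}, in the form given in \cite{HT}. For finite-dimensional states, with $E_\gamma(\sigma\|\rho)=\tr(\sigma-\gamma\rho)_+$,
\begin{equation}\label{eq:frenkel}
D(\sigma\|\rho)=\int_1^\infty\Big(\frac{E_\gamma(\sigma\|\rho)}\gamma+\frac{E_\gamma(\rho\|\sigma)}{\gamma^2}\Big)d\gamma .
\end{equation}

\subsection{What a Measurement Retains}
\begin{lem}\label{lem:meas}
\leavevmode
\begin{enumerate}
\item[(i)] For $Y\ge36$, $\ \int_Y^\infty F(e^y)\,dy\le9D_1+125e^{-Y/4}$.
\item[(ii)] For every state $\tau$, $\ D(\sigma\|\rho)\le4D_1+4D(\sigma\|\tau)+34D(\rho\|\tau)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We first merge finitely many projections $P_1,P_2,\dots$ into one measurement. Let $W=\sum_j4^jP_j$. For $4^{j-1}\le r\le4^j$, operator monotonicity gives $W(r+W)^{-1}\ge P_j/2$. Hence
\[
\log(1+W)=\int_1^\infty W(r+W)^{-1}\frac{dr}r\ge(\log2)\sum_jP_j .
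\]
Measure $W$ with arbitrarily fine finite resolution. The classical variational inequality then gives $D_1\ge\sigma(\log(1+W))-\log\rho(1+W)$; cf.\ \cite{BFT}. Therefore
\begin{equation}\label{eq:merge}
D_1\ge\sum_j\big((\log2)\,\sigma(P_j)-4^j\rho(P_j)\big).
\end{equation}

(i) For $j\ge1$, take $a$ with $X(a)=N_{16^j}(a)=f>0$. Let $P_j$ be the spectral projection of $aa^*$ for $(2^{-j}f,\infty)$. Then $\rho(P_j)\le8^{-j}$. By the Cauchy--Schwarz inequality,
\[
f\le|\sigma(P_ja)|+\|(1-P_j)a\|+|\rho(a)|\le\sqrt f\Big(\sqrt{\sigma(P_j)}+2^{-j/2}+4^{-j}\Big).
\]
So $f\le2\sigma(P_j)+8\cdot2^{-j}$, and $f$ can be arbitrarily close to $F(16^j)$. Use \eqref{eq:merge} with $P_j=0$ for $j<m$, and let the number of terms grow. We obtain
\[
\sum_{j\ge m}F(16^j)\le3D_1+22\cdot2^{-m}.
\]
For $m=\lfloor Y/\log16\rfloor$, the integral in (i) is at most $\log16$ times this sum, and $2^{-m}\le2e^{-Y/4}$.

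(ii) It suffices to treat finite dimensions. For the general case, apply that result behind an arbitrary front end, use data processing on the right, and take the supremum on the left.

Let $P_j$ project onto the positive part of $\sigma-16^j\rho$. Then \eqref{eq:merge} gives $(\log2)\sum_{j\ge1}E_{16^j}(\sigma\|\rho)\le D_1$, and so $\int_{16}^\infty E_\gamma(\sigma\|\rho)\,d\gamma/\gamma\le4D_1$.

In the rest of \eqref{eq:frenkel}, substitute $\gamma=g^2$. Subadditivity of $\tr(\cdot)_+$ gives $E_{g^2}(\sigma\|\rho)\le E_g(\sigma\|\tau)+gE_g(\tau\|\rho)$, and likewise with $\rho$ and $\sigma$ exchanged. Using \eqref{eq:frenkel} again,
\begin{align*}
\int_1^{16}\frac{E_\gamma(\sigma\|\rho)}\gamma\,d\gamma&\le2\int_1^4\Big(\frac{E_g(\sigma\|\tau)}g+E_g(\tau\|\rho)\Big)dg\le2D(\sigma\|\tau)+32D(\rho\|\tau),\\
\int_1^\infty\frac{E_\gamma(\rho\|\sigma)}{\gamma^2}\,d\gamma&\le2\int_1^\infty\Big(\frac{E_g(\rho\|\tau)}{g^3}+\frac{E_g(\tau\|\sigma)}{g^2}\Big)dg\le2D(\rho\|\tau)+2D(\sigma\|\tau).
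\end{align*}
Add the three bounds.
\end{IEEEproof}

\subsection{The Scales of a Gaussian Pair}
We use standard facts about Gaussian states \cite{Weed}. Our normalization is $[\hat x_j,\hat x_k]=i\Omega_{jk}$ for the $2n$ quadratures, so that covariance matrices obey $V+i\Omega/2\ge0$. A bar denotes entrywise complex conjugation.

\begin{lem}\label{lem:gauss}
There is a universal $\delta_1\in(0,\frac14]$ with the following property. For every $n$-mode Gaussian pair with $0<\delta\le\delta_1$, there are a state $\tau$ and a function $G$ of the form in Lemma \ref{lem:few}, with $M\le2n+1$, such that
\[
\max\{D(\sigma\|\tau),D(\rho\|\tau)\}\le5\,\CI[G],\qquad G\le8F\ \text{ on }[1,\infty).
\]
\end{lem}
\begin{IEEEproof}
\emph{Step 1: the state $\tau$ and the function $G$.} After a displacement, $\sigma$ and $\rho$ have means $m$ and $-m$. Let $V_\sigma$ and $V_\rho$ be their covariances, and put
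\[
V=\tfrac12(V_\sigma+V_\rho)+mm^T,\qquad\Delta=\tfrac12(V_\sigma-V_\rho),\qquad\Gamma=V+i\Omega/2 .
\]
Let $\tau$ be the centered Gaussian state with covariance $V$. A Gaussian unitary brings $V$ to Williamson form $\bigoplus_j\nu_jI_2$. If $\nu_j=\frac12$, then $(\sigma+\rho)/2$ has no photons in mode $j$. Both states are then the vacuum in that mode, and we drop it. So we may assume $\Gamma>0$.

Measuring any quadrature gives normal laws with means $\pm\mu$ and variances $v_\sigma,v_\rho$. By data processing,
\[
\frac12\Big(\frac{v_\sigma}{v_\rho}-1-\log\frac{v_\sigma}{v_\rho}\Big)+\frac{2\mu^2}{v_\rho}\le\delta .
\]
For small enough $\delta_1$, this forces $V_\sigma\ge V/2$ and $V_\rho\ge V/2$.

The vectors $(1,\pm i)/\sqrt2$ of each mode form a common eigenbasis of $\Gamma$ and $\bar\Gamma$. Index it by $p$, and call the respective eigenvalues $c_p$ and $c_p'$. In this basis define $G=G_1+G_2$, where
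\[
G_1(s)=\sum_p\frac{|m_p|^2}{c_p+sc_p'},\qquad G_2(s)=\sum_{p,q}\frac{|\Delta_{pq}|^2}{c_pc_q'+sc_p'c_q}.
\]
This has the required form, with $R=\{1\}\cup\{c_p/c_p'\}_p$.

\emph{Step 2: the relative entropies to $\tau$.} The entropy of a Gaussian state with covariance $V$ is
\[
S(V)=\sum_j\int_{-1/2}^{1/2}\big(1+\log(\nu_j+u)\big)du=\mathrm{const}+\frac12\int_{-1/2}^{1/2}\log\det(V+iu\Omega)\,du .
\]
The last expression is symplectically invariant, so it holds for every covariance matrix. Minus its second derivative in a real symmetric direction $Y$ is
\[
J_V(Y):=\frac12\int_{-1/2}^{1/2}\tr\big[((V+iu\Omega)^{-1}Y)^2\big]du=\frac12\int_0^\infty\tr\big[((\Gamma+yV)^{-1}Y)^2\big]dy .
\]
Here we used evenness in $u$ and substituted $u=1/(2+2y)$.

We have $\tau\propto\exp(-\hat x^TH\hat x/2)$ with $H=\int_{-1/2}^{1/2}(V+iu\Omega)^{-1}du$, and $H/2$ is the gradient of $S$ at $V$. Put $Y=V_\sigma-V=\Delta-mm^T$ and $B=\frac12m^THm$. Taylor's formula gives
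\[
D(\sigma\|\tau)=B+S(V)-S(V_\sigma)+\tfrac12\tr HY=B+\int_0^1(1-t)J_{V+tY}(Y)\,dt .
\]
Now $\Gamma+tY\ge(1-t)\Gamma$ and $V+tY\ge V/2$, and $\tr[(A^{-1}Y)^2]$ is decreasing in $A>0$. Rescaling $y$ yields $J_{V+tY}(Y)\le2J_V(Y)/(1-t)$. Moreover, $V+iu\Omega\ge mm^T$ implies $m^T(V+iu\Omega)^{-1}m\le1$, and so $J_V(mm^T)\le B$. Therefore
\[
D(\sigma\|\tau)\le B+4J_V(\Delta)+4J_V(mm^T)\le5B+4J_V(\Delta).
\]
The same bound holds for $\rho$. Evaluating the integrals in the eigenbasis and using \eqref{eq:sym}, we find
\[
B=\frac12\sum_p\frac{|m_p|^2}{\Lambda(c_p,c_p')}=\CI[G_1],\qquad J_V(\Delta)=\frac12\sum_{p,q}\frac{|\Delta_{pq}|^2}{\Lambda(c_pc_q',c_p'c_q)}=\CI[G_2].
\]
The terms pair up as \eqref{eq:sym} requires: conjugating a basis vector exchanges $c_p$ and $c_p'$ and preserves $|m_p|$, while $|\Delta_{pq}|=|\Delta_{qp}|$. This proves the first assertion.

\emph{Step 3: comparison with $F$.} Polynomials $a$ in the quadratures may be used in \eqref{eq:F}. Indeed, $a$ and $a^*$ are square integrable in both states, so truncating $|a|$ in the polar decomposition of the closure of $a$ makes $X(a)$ and $N_s(a)$ converge. Each of the two-point matrices $\Gamma_0=V_\sigma+i\Omega/2$ and $\Gamma_0=V_\rho+i\Omega/2$ satisfies $\Gamma_0+2mm^T\le2\Gamma$.

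First take $a=\xi^T\hat x-\rho(\xi^T\hat x)$ with $\xi=(\Gamma+s\bar\Gamma)^{-1}m$. Then $X(a)=2G_1(s)$, and
\[
N_s(a)\le2\xi^*(\Gamma+s\bar\Gamma)\xi+|X(a)|^2=2G_1(s)+4G_1(s)^2 .
\]

Next let $A$ solve $\Gamma A\bar\Gamma+s\bar\Gamma A\Gamma=\Delta$. The solution is unique, and transposing the equation shows that $A=A^T$. Take $a=\hat x^TA\hat x-\rho(\hat x^TA\hat x)$, so that $X(a)=2\tr A\Delta=2G_2(s)$. In either state, Wick's formula gives
\[
\langle a^*a\rangle-|\langle a\rangle|^2=2\tr\big[A^*\Gamma_0A(\bar\Gamma_0+2mm^T)\big]\le8\tr A^*\Gamma A\bar\Gamma .
\]
In the same way, $\langle aa^*\rangle-|\langle a\rangle|^2\le8\tr A^*\bar\Gamma A\Gamma$. Thus $N_s(a)\le8G_2(s)+4G_2(s)^2$.

It follows that $F\ge G_i/(2+G_i)$ for $i=1,2$. For $s\ge1$, \eqref{eq:F1} gives $F(s)\le2\delta\le\frac12$. Hence $G_i\le2F/(1-F)\le4F$ on $[1,\infty)$, which proves the second assertion.
\end{IEEEproof}
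\end{document}
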